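# The stochastic single resource service-provision problem: a ratio below √2 when all services fit, and a tight LP bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider installs services on a single resource before demand is known. The capacity that remains after installation is used to serve requests, and the aim is to maximize expected profit over a given list of demand scenarios. For instances in which all services can be installed together, Dye, Stougie and Tomasgard obtained a worst-case performance ratio of $5+2\sqrt3\approx 8.46$. Later results on submodular maximization give ratios arbitrarily close to $e/(e-1)\approx1.582$.

For the same class we give a deterministic polynomial-time algorithm with ratio $1.414$. Its limiting ratio, $1.4130\ldots$, is best possible for polynomially many value queries to a recourse function known only to be monotone, submodular in the installed set and concave in the capacity. For explicit scenarios, ratio $1.29$ is NP-hard on this class, assuming the Unique Games Conjecture.

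We also prove that the worst-case ratio between the LP relaxation and the optimum is exactly $4$, with no restriction on total installation requirements, once unservable demand has been cut off. If all services fit together, this ratio tends to $2$ as the individual installation requirements become small.

**Keywords:** service-provision; stochastic integer programming; approximation; worst-case analysis; integrality gap; submodular functions

## 1 Introduction

We consider a resource whose capacity is needed for two purposes. A service occupies a fixed amount as soon as it is installed, and each request for it that is served occupies a further amount and earns a profit. The services must be chosen while demand is still uncertain. Installing more of them raises the chance that there will be profitable requests, but leaves less room for serving those requests.

Dye, Stougie and Tomasgard [4] studied this two-stage problem, motivated by distributed processing in telecommunication networks, and proved it strongly NP-hard. With $n$ services and $K$ scenarios they obtained a performance ratio of $\min\{K+1,n\}$. Their main result concerns the class, natural in their application, in which the capacity suffices to install all services together. There they obtained the ratio $5+2\sqrt3$ [4, Theorem 6]. They proved the same two bounds for the ratio of the LP relaxation to the optimum. Their worst examples for the relaxation approach $4$ in general and $2$ in the restricted class, and they left the true values open.

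General methods developed since then do much better than $5+2\sqrt3$. Once the capacity reserved for the second stage is fixed, expected profit is a monotone submodular function of the installed set. Trying a geometric grid of reserved capacities with Sviridenko's algorithm for a knapsack constraint [11] gives the ratio $e/(e-1)+\varepsilon$. We regard this routine consequence as the bound to beat.

Our main result is a ratio of $1.4130\ldots+\varepsilon$ for the class in which all services fit. We use the measured continuous greedy method of Feldman, Naor and Schwartz [5], which builds on [3]. It is implicit in [5], and explicit in Filmus, Schwartz and Smal [6], that this method attains a fraction $1-(1-\rho)^{1/\rho}$ of the optimum when a fraction $\rho$ of the ground set may be chosen. That alone gives no uniform improvement on $1-1/e$, because $\rho$ may be small. Our algorithm therefore allows itself to spend more on installation than an optimal solution does, and pays out of second-stage capacity. When all services fit, about $92.6\%$ of that capacity can be retained while about $76.4\%$ of the submodular value is collected, whatever the value of $\rho$.

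Section 2 contains the formulation and two lemmas. Section 3 gives a hardness result for the restricted class. In Section 4 we show that the first LP example of [4] is asymptotically the worst of all instances, and that the second is asymptotically the worst in the restricted class when installation requirements are small. Section 5 presents the algorithm and shows that its constant is exact in a value-oracle model.

## 2 A mathematical formulation

Let $N=\{1,\dots,n\}$ be the set of services, and scale the capacity to $1$. Service $j$ has installation requirement $r_j$ and unit profit $q_j$. Scenario $k$ has probability $p_k$ and demands $\delta_{jk}$. All data are nonnegative rationals. The stochastic single resource service-provision problem (SSRP) is

$$
\begin{aligned}
\max\quad&\sum_{k=1}^K p_k\sum_{j\in N}q_jx_{jk}\\
\text{s.t.}\quad&\sum_{j\in N}(r_jz_j+x_{jk})\le1&&k=1,\dots,K,\\
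&0\le x_{jk}\le\delta_{jk}z_j,\quad z_j\in\{0,1\}&&j\in N,\ k=1,\dots,K.
\end{aligned}
$$

Its optimal value is $\pi^{\rm OPT}$. The value of the relaxation with $0\le z_j\le1$ is $\pi^{\rm LP}$. For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$.

Both of the following assumptions come from [4]. The first is made throughout. It loses no generality for the integer problem, since larger demands can never be met and may be truncated. The second is used only where stated.

**Assumption 1** $\delta_{jk}\le1-r_j$ for all $j$ and $k$.

**Assumption 2** $r(N)\le1$.

**Lemma 1** *One can compute $nK$ weights $w_\ell\ge0$ and vectors $a_\ell$, with $0\le a_{\ell j}\le1-r_j$, such that for any $z\in[0,1]^N$ and any second-stage capacity $c\ge0$ the optimal expected profit is $\sum_\ell w_\ell\min\{c,a_\ell\cdot z\}$.*

**Proof** Number the services so that $q_1\ge\dots\ge q_n$, and put $q_{n+1}=0$. In scenario $k$,

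$$
\sum_jq_jx_{jk}=\sum_i(q_i-q_{i+1})\sum_{j\le i}x_{jk}\le\sum_i(q_i-q_{i+1})\min\Big\{c,\sum_{j\le i}\delta_{jk}z_j\Big\}.
$$

Serving demand in this order gives equality. For $\ell=(i,k)$ take $w_\ell=p_k(q_i-q_{i+1})$, and let $a_{\ell j}$ be $\delta_{jk}$ for $j\le i$ and $0$ otherwise. □

Define the *recourse function*

$$
Q(S,c)=\sum_\ell w_\ell\min\{c,a_\ell(S)\}.\tag{1}
$$

Installing a set $S$ with $r(S)\le1$ earns $\pi(S)=Q(S,1-r(S))$. Two properties are immediate from (1).

- **(P1)** For each $c$, the function $Q(\cdot,c)$ is nondecreasing and submodular, and $Q(\emptyset,c)=0$.
- **(P2)** For each $S$, the function $Q(S,\cdot)$ is nondecreasing and concave, and $Q(S,0)=0$.

By (P2),

$$
Q(S,c')\ge\min\{1,c'/c\}\,Q(S,c)\qquad(c>0,\ c'\ge0).\tag{2}
$$

The *multilinear extension* of a set function $f$ is $F(y)=E[f(Y)]$, where $Y$ contains each $j$ independently with probability $y_j$. The next lemma is a weighted form of pipage rounding [1, 3].

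**Lemma 2** *Let $y\in[0,1]^N$.*

*(a) There is a random $y'\in[0,1]^N$, with at most one fractional coordinate and with $r\cdot y'=r\cdot y$, such that $E[F(y')]\ge F(y)$ for the multilinear extension $F$ of every submodular function. In particular, $E[y']=y$ and $E[y'_iy'_j]\le y_iy_j$ for $i\ne j$.*

*(b) If $f$ is nondecreasing and submodular, then $O(n)$ evaluations of $F$ suffice to find a set $S$ with $f(S)\ge F(y)$ and $r(S)\le r\cdot y+\max_jr_j$.*

**Proof** Round the coordinates with $r_j=0$ independently, which preserves the mean of $F$. While two fractional coordinates remain, let $i,j$ be the first two, and consider the line through the current point in direction $e_i/r_i-e_j/r_j$. Move to one of the two ends of its intersection with the cube, with probabilities that preserve the mean. This keeps $r\cdot y$ fixed and makes another coordinate integral. The function $F$ is convex on the line, since $\partial_i^2F=\partial_j^2F=0$ and $\partial_i\partial_jF\le0$. This proves (a); its last assertions are the cases $F=\pm y_i$ and $F=-y_iy_j$.

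For (b), choose the outcome with larger $F$ at every step, and round the last fractional coordinate up. □

## 3 Computational complexity

We first show that Assumption 2 does not make the problem arbitrarily well approximable.

A *unique game* is a bipartite graph $(U,V,\mathcal E)$ with a permutation $\sigma_{uv}$ of $\{1,\dots,L\}$ on each edge. A labelling $\lambda$ satisfies $uv$ if $\sigma_{uv}(\lambda(v))=\lambda(u)$. The Unique Games Conjecture [8] states that for every $\xi>0$ there is an $L$ for which it is NP-hard to distinguish games in which a fraction $1-\xi$ of the edges can be satisfied from games in which at most a fraction $\xi$ can. A proof has recently been announced [10]. We keep the statement as a hypothesis.

The reduction follows the pairwise independence method of Austrin and Mossel [2]. For a function $g$ on a product probability space, let $\mathrm{Inf}^{\le d}_i(g)$ be the influence of coordinate $i$ on the part of $g$ of degree at most $d$. It is convex in $g$. If $g$ takes values in $[0,1]$, these influences are at most $1$ and sum to at most $d$. We use the following special case of a theorem of Mossel [9]; see [2, Theorem 2.5].

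> Let $\nu$ be a pairwise independent distribution on $\{0,1\}^6$ with full support and equal marginals, and let $\eta>0$. There are $d,\tau>0$, independent of $L$, with the following property. Draw $x^1,\dots,x^6\in\{0,1\}^L$ by drawing the tuples $(x^1_i,\dots,x^6_i)$ independently from $\nu$. If $g:\{0,1\}^L\to[0,1]$ has $\mathrm{Inf}_i^{\le d}(g)<\tau$ for all $i$, then $\big|E\prod_tg(x^t)-(Eg)^6\big|\le\eta$.

**Theorem 1** *Assuming the Unique Games Conjecture, it is NP-hard to approximate SSRP within any constant ratio below $\frac{14}{15}7^{1/6}=1.2908\ldots$, even under Assumption 2.*

**Proof** Give probability $4/25$ to each unit vector of $\{0,1\}^6$ and $1/25$ to the all-ones vector. This distribution is pairwise independent with marginals $1/5$. Obtain $\nu$ by replacing it, with a small rational probability $\eta$, by the product distribution with the same marginals. Let $\mu$ be the product distribution on $\{0,1\}^L$ with marginals $1/5$.

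Given a unique game, create a service $(v,x)$ for each $v\in V$ and $x\in\{0,1\}^L$. It has unit profit $1$ and installation requirement $\mu(x)\deg(v)/|\mathcal E|$, so $r(N)=1$.

To generate a scenario, draw $u\in U$ proportionally to its degree, six independent uniform edges $uv_1,\dots,uv_6$, and $x^1,\dots,x^6$ as above. Each service $j=(v_t,x^t\circ\sigma_{uv_t})$ gets demand $1-r_j$, and all other demands are zero. There are polynomially many scenarios, and

$$
\pi(S)=(1-r(S))\Pr[S\text{ contains a service with positive demand}].
$$

Suppose $\lambda$ satisfies a fraction $1-\xi$ of the edges. The set $S=\{(v,x):x_{\lambda(v)}=1\}$ has $r(S)=1/5$. It meets the scenario whenever all six edges are satisfied and some $x^t_{\lambda(u)}$ equals $1$. Hence $\pi^{\rm OPT}\ge\frac45(1-6\xi-\eta)$.

Suppose instead that no labelling satisfies more than a fraction $\xi$. Fix $S$ and put $c=1-r(S)$. Let $g_v(x)$ indicate that $(v,x)\notin S$, and let $g_u(x)$ be the average of $g_v(x\circ\sigma_{uv})$ over the edges at $u$. Then $E_uEg_u=c$, and $S$ misses the scenario with probability $E_uE\prod_tg_u(x^t)$.

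Call $u$ *marked* if $\mathrm{Inf}^{\le d}_i(g_u)\ge\tau$ for some $i$, and label it with such an $i$. By convexity, at least a fraction $\tau/2$ of its edges have $\mathrm{Inf}^{\le d}_{\sigma_{uv}^{-1}(i)}(g_v)\ge\tau/2$. Each $g_v$ has at most $2d/\tau$ coordinates with influence this large. Label $v$ with a random one of them, if there is any. The expected fraction of satisfied edges is at least $\Pr[u\text{ marked}]\,\tau^2/(4d)$. For $\xi$ small enough, therefore, $\Pr[u\text{ marked}]\le\eta$.

Mossel's theorem and Jensen's inequality now show that $S$ misses the scenario with probability at least $c^6-2\eta$. Thus

$$
\pi(S)\le c(1-c^6)+2\eta\le\tfrac67\,7^{-1/6}+2\eta.
$$

Let $\eta$ and $\xi$ tend to zero. □

## 4 The LP bound

Throughout this section $z$ is an optimal first-stage solution of the LP relaxation and $c=1-r\cdot z$. By Lemma 1,

$$
\pi^{\rm LP}=\sum_\ell w_\ell\min\{c,a_\ell\cdot z\}.\tag{3}
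$$

### 4.1 The general case

The following bound replaces both the $5+2\sqrt3$ of [4, Theorem 5] and the dependence on $K$ and $n$ in [4, Corollary 1]. It does not use Assumption 2.

**Theorem 2** *Under Assumption 1, $\pi^{\rm LP}\le4\pi^{\rm OPT}$, and the constant $4$ is best possible.*

**Proof** Services with $r_j=1$ have no demand, so we may assume there are none. For a vector $a$ with $0\le a_j\le1-r_j$, let

$$
v_a(S)=\max\{0,\min\{1-r(S),a(S)\}\}.
$$

Every set $S$, feasible or not, has $\sum_\ell w_\ell v_{a_\ell}(S)\le\pi^{\rm OPT}$. By (3), it suffices to construct a random set $S$, not depending on $a$, with $E[v_a(S)]\ge\frac14\min\{c,a\cdot z\}$. Since $v_a$ is monotone in $a$, we may scale $a$ down and assume that $x:=a\cdot z\le c$.

Put $\theta_i=a_i/(1-r_i)\in[0,1]$. For every $S$,

$$
v_a(S)\ge(1-r(S))\,\theta(S)-\sum_{\{i,i'\}\subseteq S}a_ia_{i'},\tag{4}
$$

where the sum is over pairs of distinct services. If $r(S)>1$, the right side is nonpositive. Otherwise let $X=1-r(S)$. We have $a_i\ge X\theta_i$ for $i\in S$, so

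$$
v_a(S)\ge X\min\{1,\theta(S)\}\ge X\Big(1-\prod_{i\in S}(1-\theta_i)\Big)\ge X\Big(\theta(S)-\sum_{\{i,i'\}\subseteq S}\theta_i\theta_{i'}\Big).
$$

Now (4) follows from $X\le(1-r_i)(1-r_{i'})$.

Apply Lemma 2(a) to $z$ and condition on the outcome $z'$. Let $W=\{i:z'_i=1\}$ and $t=r(W)$. Let $j$ be the fractional coordinate and $\zeta=z'_j$. If there is none, put $\zeta=0$ and ignore $j$. Then $t+\zeta r_j=1-c$. Define

$$
\sigma=\frac{2+c}8,\qquad\beta=\frac{2\sigma\zeta}{2-t}.
$$

Since $2-t\ge1+c$, we have $\beta\le\zeta/2$. The set $S$ is drawn as follows.

- With probability $\beta$, take $j$, and take each member of $W$ independently with probability $(1-r_j)/2$.
- Otherwise, take each member of $W$ independently with probability $1/2$, and nothing else.

For distinct $i,i'$ this gives

$$
\Pr[i,i'\in S\mid z']\le z'_iz'_{i'}/4.\tag{5}
$$

We claim that for every $i$,

$$
E\big[\mathbf 1_{i\in S}(1-r(S))\mid z'\big]\ge\sigma(1-r_i)z'_i.\tag{6}
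$$

If $z'_i=0$, both sides vanish. For $i=j$ the left side is $\beta(1-r_j)(1-t/2)=\sigma(1-r_j)\zeta$. For $i\in W$ it is

$$
\begin{aligned}
&\frac\beta4\Big[(1-r_j)^2(2-t)-(1-r_j^2)r_i\Big]+\frac{1-\beta}4\big[2-t-r_i\big]\\
&\qquad\ge\frac{(2-t)(1-2\beta r_j)}4-\frac{r_i}4\\
&\qquad=\frac{1+c}4-\frac{c\,\zeta r_j}8-\frac{r_i}4\ \ge\ \sigma-\frac{r_i}4\ \ge\ \sigma(1-r_i).
\end{aligned}
$$

The equality uses $(2-t)\beta=2\sigma\zeta$ and $2-t=1+c+\zeta r_j$. This proves (6).

Take expectations in (4), using (5), (6) and Lemma 2(a). Since $x\le c$,

$$
E[v_a(S)]\ge\sigma x-\frac{x^2}8=\frac{x(2+c-x)}8\ge\frac x4.
$$

Tightness follows from an example in [4]. For an integer $m\ge2$, take $m^2$ services with $q_j=1$ and $r_j=1/(m+1)$. There are $m^2$ equally likely scenarios, and the only demand in scenario $j$ is $\delta_{jj}=1-r_j$. Setting all $z_j=1/m$ gives $\pi^{\rm LP}\ge1/(m+1)$. Installing $i$ services earns $\frac i{m^2}(1-\frac i{m+1})\le\frac{m+1}{4m^2}$. The ratio therefore tends to $4$. □

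### 4.2 Small installation requirements

**Theorem 3** *Under Assumptions 1 and 2, if $r_j\le\eta<1/2$ for all $j$, then*

$$
\pi^{\rm LP}\le\frac2{1-2\eta}\,\pi^{\rm OPT}.
$$

*For no $\eta>0$ can this factor be replaced by a constant below $2$.*

**Proof** We find $\gamma\ge1/2$ and $y\in[0,1]^N$ with $r\cdot y\le1-\gamma$ such that the independent random set $Y$ with marginals $y$ satisfies

$$
E\min\{\gamma,a(Y)\}\ge\tfrac12\min\{c,a\cdot z\}\qquad\text{for all }a\in[0,1]^N.\tag{7}
$$

Lemma 2(b), applied to $Q(\cdot,\gamma)$, then gives a set $S$ with $Q(S,\gamma)\ge\pi^{\rm LP}/2$ and $1-r(S)\ge\gamma-\eta\ge(1-2\eta)\gamma$. The bound follows from (2).

If $c\le1/2$, take $\gamma=1/2$ and all $y_j=1/2$. The sets $Y$ and $N\setminus Y$ have the same distribution, and

$$
\min\{\gamma,a(Y)\}+\min\{\gamma,a(N\setminus Y)\}\ge\min\{\gamma,a(N)\}.
$$

This gives (7).

If $c>1/2$, take $\gamma=4^{c-1}$ and $y_j=1-4^{-z_j}$, a rounding function of Goemans and Williamson [7]. Assumption 2 and Jensen's inequality give $r\cdot y\le1-4^{-r\cdot z}=1-\gamma$. With $\theta_j=\min\{1,a_j/\gamma\}$,

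$$
E\min\{\gamma,a(Y)\}\ge\gamma\Big(1-\prod_j(1-\theta_jy_j)\Big).
$$

If $\theta_j=1$, the $j$th factor is at most $4^{-a_jz_j}$. Otherwise it is at most $\exp(-3a_jz_j/(4\gamma))$, because $y_j\ge3z_j/4$. The expectation is therefore at least $\gamma(1-e^{-\lambda a\cdot z})$, where $\lambda=\min\{\ln4,\,3/(4\gamma)\}$.

By concavity and monotonicity in $a\cdot z$, it remains to check that $\gamma(1-e^{-\lambda c})\ge c/2$. If $\lambda=\ln4$, this reads $4^c-1\ge2c$, which holds for $c\ge1/2$. Otherwise put $u=\lambda c=3c\,4^{-c}\le3/(e\ln4)<0.8$. Then

$$
\gamma(1-e^{-u})=\frac{3c}4\cdot\frac{1-e^{-u}}u\ge\frac{3c}4\cdot\frac{1-e^{-0.8}}{0.8}>\frac c2.
$$

For the last assertion use the second example of [4]. It is the example of Section 4.1 with $n$ services and $r_j=1/n$. Here $\pi^{\rm OPT}\le1/4$, while $z_j=1/2$ gives $\pi^{\rm LP}\ge(1-1/n)/2$. □

## 5 A ratio below √2

Assumption 2 holds throughout this section. By Theorem 3, comparison with the LP value cannot prove a ratio below $2$, so we compare with an optimal set directly.

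Let $T=1.4455\ldots$ be the unique solution with $T>1$ of $e^T-1=T/(T-1)$, and put

$$
\kappa=Te^{1-T}=0.9258\ldots,\qquad\alpha=\kappa(1-e^{-T})=0.70769\ldots
$$

Thus $1/\alpha=1.4130\ldots$. The inequality $e^u\ge eu$, with $u=T(1-z)$, gives

$$
e^{-Tz}\ge\kappa(1-z)\qquad(0\le z\le1).\tag{8}
$$

### 5.1 A guess and grow heuristic

The heuristic, called GG, guesses the largest services that an optimal solution leaves *out*. The services that remain undecided are then small compared with the optimal second-stage capacity, however small that capacity is. GG also guesses the capacity itself, grows a fractional solution, and rounds it.

Fix $\varepsilon\le1/4$ with $1/\varepsilon$ a positive integer, and let $h=\varepsilon/n^2$. Choose an integer $H=O(n^2/\varepsilon)$ with

$$
e^{-T}\le(1-h)^H\le e^{-T}+2\varepsilon.\tag{9}
$$

Consecutive powers of $1-h$ differ by at most $\varepsilon$, so $H$ can be found from a fixed rational approximation of $e^{-T}$. Number the services so that $r_1\ge\dots\ge r_n$. The heuristic is given in Figure 1. By Assumption 2, every set it records is feasible.

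---

1. **For each** $M\subseteq N$ with $|M|\le1/\varepsilon$, record $N\setminus M$.
2. **For each** $M\subseteq N$ with $|M|=1/\varepsilon$:
   - Let $B$ consist of the services numbered after the last member of $M$. Set $A=N\setminus(M\cup B)$ and $c_0=1-r(A\cup B)$.
   - **For each** $c=c_0(1+\varepsilon)^i$ with integer $0\le i\le\log_{1+\varepsilon}n$ and $0<c\le1-r(A)$:
     - Let $f(S)=Q(A\cup S,c)$ for $S\subseteq B$, with multilinear extension $F$.
     - Let $P=\{z\in[0,1]^B:r(A)+r\cdot z\le1-c\}$, and set $y=0$.
     - **Repeat** $H$ times: find a vertex $z$ of $P$ maximizing $\sum_{j\in B}z_j(1-y_j)\partial_jF(y)$, and replace each $y_j$ by $y_j+hz_j(1-y_j)$.
     - Round $y$ to $S\subseteq B$ by Lemma 2(b), and record $A\cup S$.
3. **Return** the recorded set of largest profit. Its profit is $\pi^{\rm GG}$.

---

Figure 1: Approximation algorithm GG.

### 5.2 The worst-case ratio

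**Proposition 1** *Under Assumption 2, for any function $Q$ satisfying (P1) and (P2),*

$$
\pi^{\rm GG}\ge(\kappa-\varepsilon)(1-e^{-T}-2\varepsilon)(1-2\varepsilon)\,\pi^{\rm OPT}.
$$

**Proof** Let $O$ be optimal. We may assume $\pi^{\rm OPT}>0$, so that $c^*=1-r(O)>0$. If $|N\setminus O|\le1/\varepsilon$, then Step 1 records $O$. Otherwise let $M$ consist of the first $1/\varepsilon$ members of $N\setminus O$. Then $A\subseteq O\subseteq A\cup B$.

*The guess.* By Assumption 2, $c_0\ge r(M)$. Each $j\in B$ therefore has $r_j\le\varepsilon r(M)\le\varepsilon c_0$. Since $c^*=c_0+r(B\setminus O)$, we get $c_0\le c^*\le nc_0$. Hence GG tries a value $c\ge c_0>0$ with $c\le c^*\le(1+\varepsilon)c$. Fix this value and put $O'=O\cap B$. The indicator vector of $O'$ lies in $P$. Using (2), we have

$$
f(O')\ge(1-\varepsilon)\pi^{\rm OPT},\qquad r_j\le\varepsilon c\quad(j\in B).\tag{10}
$$

*The value of $y$.* Let $Y\subseteq B$ be the independent random set with the current marginals $y$. Then

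$$
(1-y_j)\partial_jF(y)=E[f(Y\cup\{j\})-f(Y)].\tag{11}
$$

By (P1), the sum of these quantities over $j\in O'$ is at least $f(O')-F(y)$. The vertex chosen by GG has at least this objective value.

For $j\in B$ we have $1-r_j\ge1/2\ge c/2$. By (P1) and (2), every marginal value of $j$ under $f$ lies between $0$ and

$$
Q(\{j\},c)\le2\pi(\{j\})\le2\pi^{\rm OPT}.\tag{12}
$$

All second derivatives of $F$ are thus at most $2\pi^{\rm OPT}$ in absolute value. One iteration changes each coordinate by at most $h$, so the remainder in Taylor's formula is at most $n^2h^2\pi^{\rm OPT}=\varepsilon h\pi^{\rm OPT}$ in absolute value. By (10), the next point $y^+$ satisfies

$$
F(y^+)-F(y)\ge h\big((1-2\varepsilon)\pi^{\rm OPT}-F(y)\big).
$$

Starting from $F(0)\ge0$ and using (9), we obtain for the final point

$$
F(y)\ge(1-e^{-T}-2\varepsilon)(1-2\varepsilon)\pi^{\rm OPT}.\tag{13}
$$

*The capacity left by $y$.* Let $z^1,\dots,z^H$ be the chosen vertices and $\bar z\in P$ their average. For $z\in[0,1]$ we have $1-hz\ge(1-h)^z$. By (9) and (8),

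$$
1-y_j=\prod_{t=1}^H(1-hz^t_j)\ge(1-h)^{H\bar z_j}\ge e^{-T\bar z_j}\ge\kappa(1-\bar z_j).
$$

Since $c_0\ge0$ and $\kappa\le1$, it follows that

$$
\begin{aligned}
1-r(A)-r\cdot y&=c_0+\sum_{j\in B}r_j(1-y_j)\\
&\ge\kappa\Big(c_0+\sum_{j\in B}r_j(1-\bar z_j)\Big)=\kappa\big(1-r(A)-r\cdot\bar z\big)\ge\kappa c.
\end{aligned}\tag{14}
$$

*Rounding.* By Lemma 2(b), (10) and (14), the rounded set has $f(S)\ge F(y)$ and $1-r(A\cup S)\ge(\kappa-\varepsilon)c$. By (2), $\pi(A\cup S)\ge(\kappa-\varepsilon)F(y)$. Now apply (13). □

**Theorem 4** *For every fixed $\varepsilon'>0$, SSRP under Assumption 2 has a deterministic polynomial-time algorithm with worst-case performance ratio at most $1/\alpha+\varepsilon'$. In particular, the ratio $1.414<\sqrt2$ is attainable.*

**Proof** We round the data so that $F$ can be evaluated exactly. Discard all vectors $a_\ell=0$, and let $b_\ell=\max_ja_{\ell j}$. Round each $a_{\ell j}$ down to a multiple of $\varepsilon b_\ell/n^2$. No profit increases, and each profit decreases by at most

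$$
\frac\varepsilon n\sum_\ell w_\ell b_\ell\le\frac\varepsilon n\sum_j\sum_\ell w_\ell a_{\ell j}=\frac\varepsilon n\sum_j\pi(\{j\})\le\varepsilon\pi^{\rm OPT}.
$$

The equality uses Assumption 1. Run GG on the function (1) with the rounded vectors, which still satisfies (P1) and (P2). By Proposition 1, the returned set has true profit at least $(\alpha-O(\varepsilon))\pi^{\rm OPT}$. Choose $\varepsilon$ small enough.

After rounding, $a_\ell(A\cup Y)$ takes at most $n^3/\varepsilon+1$ values. Its distribution is computed by adding one service at a time. This gives $F$ exactly, and $\partial_jF$ is a difference of two values of $F$. Optimizing over $P$ is a continuous knapsack problem.

All numbers have polynomial length. Indeed, each $1-y_j$ is a product of at most $H$ factors determined by vertices of $P$. During pipage rounding at most one fractional coordinate differs from its initial value, and that coordinate is determined by $r\cdot y$. Finally, there are $O(n^{1/\varepsilon})$ sets $M$, and $O(\varepsilon^{-1}\log n)$ values of $c$ for each. □

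### 5.3 Tightness in the value-oracle model

Proposition 1 uses only (P1) and (P2). We show that these properties support no better constant for algorithms that access $Q$ through its values. The lower bound hides a random set, as in Vondrák's symmetry gap method [12], which is applied to cardinality constraints in [6]. The functions constructed need not have the form (1), so this is not a hardness result for explicit scenarios.

**Theorem 5** *Suppose that Assumption 2 holds and that $Q$ is an arbitrary function satisfying (P1) and (P2), given by a value oracle. For every fixed $\varepsilon'>0$, a randomized algorithm with polynomially many queries can guarantee expected profit $(\alpha-\varepsilon')\pi^{\rm OPT}$. No such algorithm can guarantee $(\alpha+\varepsilon')\pi^{\rm OPT}$.*

**Proof** For the first assertion, run GG with the quantities (11) estimated by sampling. Consider the correct guess of $M$ and $c$. By (12) and Hoeffding's inequality, polynomially many samples make all errors at most $\varepsilon\pi^{\rm OPT}/n$ with probability at least $1-\varepsilon$. Each chosen vertex is then optimal up to $2\varepsilon\pi^{\rm OPT}$, so (13) holds with the factor $1-4\varepsilon$ in place of $1-2\varepsilon$. Apply Lemma 2(a), which needs no queries, and round the last coordinate up. The capacity bound holds for every outcome, and $E[f(S)]\ge F(y)$. The expected profit is at least $(\alpha-O(\varepsilon))\pi^{\rm OPT}$.

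For the second assertion put $m=T/(T-1)=e^T-1>2$, and fix a small $\eta>0$. Let all $r_j=1/n$, and let $O$ be a uniformly random set of $\lfloor n/m\rfloor$ services. Define

$$
u(S)=1+(m-1)\eta-\frac{m|S\cap O|}n,\qquad v(S)=1-\eta-\frac{m|S\setminus O|}{(m-1)n}.
$$

Then $u\ge0$, and $b:=(u+(m-1)v)/m=1-|S|/n\ge0$. On the region $u,b\ge0$ let

$$
G(u,v)=\begin{cases}b^m&\text{if }u\ge v,\\ uv^{m-1}&\text{if }u\le v.\end{cases}
$$

The gradients of the two pieces are $(b^{m-1},(m-1)b^{m-1})$ and $(v^{m-1},(m-1)uv^{m-2})$. Values and gradients agree on $u=v$. Both partial derivatives of $G$ are therefore nonnegative and nondecreasing in both arguments. It follows that

$$
Q(S,c)=c\,\big(1-G(u(S),v(S))\big)
$$

satisfies (P1) and (P2). For large $n$ we have $u(O)\le m\eta\le v(O)\le1$, so

$$
\pi^{\rm OPT}\ge(1-1/m)(1-m\eta).
$$

For a fixed $S$, the inequality $u(S)<v(S)$ is equivalent to $|S\cap O|>|S|/m+\eta n(m-1)/m$. By Hoeffding's inequality for sampling without replacement, it has probability at most $e^{-\eta^2n/2}$. Otherwise $Q(S,c)=c(1-b^m)$, which does not depend on $O$.

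Fix the random choices of an algorithm and run it against the answers $c(1-b^m)$, counting its output as a last query. By the union bound, with probability $1-o(1)$ all these answers are correct. The profit is then at most

$$
\max_{0\le b\le1}b(1-b^m)=e^{1-T}(1-e^{-T})=\alpha(1-1/m),
$$

the maximum being attained at $b^m=1/(m+1)=e^{-T}$. Profits never exceed $1$, so for some $O$ the expected profit is at most $\alpha(1-1/m)+o(1)$. Taking $\eta$ small completes the proof. □

## 6 Conclusions

When all services can be installed together, the stochastic service-provision problem can be approximated deterministically within $1.414$. This improves both the original ratio $5+2\sqrt3$ and the ratio $e/(e-1)$ supplied by general submodular maximization. The enumeration makes the algorithm mainly of theoretical interest, and we have not tested it computationally. Under Assumption 1 alone, the worst-case ratio of the LP relaxation is exactly $4$.

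Two questions remain open under Assumption 2. For explicit scenarios, the best polynomial-time ratio lies between $1.2908\ldots$ and $1.4130\ldots$, assuming the Unique Games Conjecture and P ≠ NP. By Theorem 5, a better algorithm would have to use more about the recourse function than its values and the properties (P1) and (P2). The worst-case LP ratio lies between $2$ and $4$, and we have shown that it is $2$ only in the limit of small installation requirements.
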